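\documentclass[12pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\lo}{\underline{\alpha}}
\newcommand{\hi}{\overline{\alpha}}
\DeclareMathOperator{\Sel}{\mathbf{Sel}}
\DeclareMathOperator{\osc}{osc}

\title{\bf Partial Identification with Auxiliary Distributional Information: Closed-Form Bounds and Their Scope}
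\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agencies that release an outcome in intervals often publish many aggregates of it as well. For the best linear predictor, Beresteanu and Moosavi Ramezanzadeh (2026) measure in closed form the identifying value of a mean or a conditional mean, taken one at a time. We show that one sorting formula gives the sharp identification region in two much larger settings. The first allows arbitrary intervals and any simultaneous combination of exact or rounded totals over nested groups with upper bounds on the amounts by which outcomes exceed given thresholds. The second allows the entire distribution of the outcome to be known. There the formula is sharp for all data if and only if the reporting scheme avoids one configuration of three intervals. Fixed brackets, unfolding brackets, top-codes and nonresponse are covered when no mass sits on a cut point. We also show that threshold releases are substitutes, and we find the exact minimax loss from publishing only $K$ of them. This loss is of order $K^{-2}$, and no $K$ moments of the outcome achieve a better order.
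\end{abstract}

\section{Introduction}\label{sec:intro}

Bounds computed from interval data are often wide. They ignore, however, much of what the agency that coarsened the data has made public. A file with bracketed incomes may come with totals by region and district, the amount of income above a top-code, and a detailed table of the income distribution. A researcher would like to use all of these together, and an agency would like to know which of them are worth releasing.

\citet{BMR2026}, henceforth BMR, treat such aggregates as restrictions on the selections of the observed interval. Their main quantitative result, Proposition~2.6, solves a fractional-knapsack problem to obtain the contraction of the identification region due to a known mean. Their Proposition~2.13 does the same for cell means. For other moments they give convexity, a Lagrangian representation, and a finite-sample rule for a single quantile. They leave open how simultaneous restrictions interact and what a custodian should publish. This paper extends their closed form to systems of restrictions and to the whole distribution, and uses the extension to address both questions.

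\paragraph{Overview of the analysis and contributions.}
A directional bound on the coefficients maximizes the expected product of the outcome and an observed score. The product can be written as an integral of outcome totals over the groups whose score exceeds each level. Bounding each total separately gives what we call the sorting bound. It is sharp when one selection is extremal for all these groups at once.

Theorem~\ref{thm:nested} shows that this happens, whatever the intervals, under any hierarchy of exact or banded totals combined with ceilings on $\E[(y^*-t)^+]$ at any set of thresholds in the finest groups. The group bounds come from an explicit recursion. The two closed forms of BMR are the cases with one level of exact totals and no thresholds.

Theorem~\ref{thm:dist} takes the distribution of $y^*$ as known, which amounts to knowing every transformation moment. We show that the sorting bound is sharp, and compute it, unless two overlapping reporting intervals are bridged by a third. Every scheme with such a bridge admits data for which the bound is not sharp. The theorem also gives closed forms for exact tables of counts and totals. Without a condition on the scheme, a single bound on a slope encodes the general assignment problem.

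The formula then yields results on the value of several aggregates. Given the mean, the contraction is submodular in the set of published thresholds, whereas subgroup means can be perfect complements. For an outcome in $[0,D]$, the minimax loss from publishing $K$ thresholds rather than all of them is exactly $D/\{4(K+1)^2\}$ per unit range of the score.

\paragraph{Related literature.}
The setting is that of \citet{MT2002} and \citet{BM2008}. \citet{Li2026} studies identification under general support and moment restrictions. When marginal distributions are known and there are no intervals, rearrangement gives sharp regression bounds; see \citet{CM2002}, \citet{Pacini2019} and \citet{DGM2024}. Recent work considers regression from disclosed group quantiles \citep{IN2026} and Fr\'echet--Hoeffding bounds with incomplete observation \citep{Tabri2026}. Our problem combines distributional information with a separate interval for each record.

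The sorting bound is a Choquet integral \citep{Schmeidler1986}, and the principle behind Theorem~\ref{thm:nested} is classical. In a finite population the admissible set is a generalized polymatroid, over which a greedy rule is optimal \citep{Edmonds1970,FT1988}. The threshold terms use the duality between tail totals and excess functions in \citet{RU2000}. What we add there is the recognition of this structure, the explicit bounds, and a direct proof for general populations.

The closest precedent for Theorem~\ref{thm:dist} is the directional transport of \citet{NW2022}; see also \citet{AMZ2020}. They obtain a coupling that is extremal under the constraint $y\ge x$, and characterize it by the absence of improving exchanges. For bounded outcomes this is our case $Y=[x,D]$ with score $-x$. Greedy solutions of transportation problems with forbidden cells are studied by \citet{AHS1993}, who ask for a fixed order of the cells, and by \citet{QST1998}, who require the permitted cells to form a sublattice. We impose no relation between the score and the interval, and we determine exactly which families of intervals admit an extremal coupling for every score. Our forbidden configuration is the graph known as the domino. The passage from finite to general populations uses the ergodic argument of \citet{Beiglbock2015}.

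\paragraph{Roadmap.}
Section~\ref{sec:results} states the results, Section~\ref{sec:num} works through an example, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:back} states the outside results we use. Appendix~\ref{app:proofs} gives the proofs.

\section{Results}\label{sec:results}

The researcher observes a vector $W$ consisting of regressors $x\in\R^d$, endpoints $y_L\le y_U$, and a group label with finitely many values. The latent outcome $y^*$ lies in $Y=[y_L,y_U]$. Put $\tilde x=(1,x')'$ and $\Delta=y_U-y_L$. Events and variables determined by $W$ are called observed.

\begin{assumption}[Moments]\label{as:mom}
$\E\|\tilde x\|^2$ and $\E[\|\tilde x\|(|y_L|+|y_U|)]$ are finite, and $Q=\E[\tilde x\tilde x']$ is invertible.
\end{assumption}

\begin{assumption}[Randomization]\label{as:rand}
The probability space carries a uniform random variable independent of $W$.
\end{assumption}

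Assumption~\ref{as:rand} does not restrict the data. It ensures that every joint law of $(W,y)$ with the right first marginal is realized by some $y$, so we may pass freely between selections and joint laws. Both assumptions are maintained throughout.

Let $\Sel^1(Y)$ be the set of random variables $y$ with $y\in Y$ almost surely. Auxiliary information defines a subset $\mathcal S\subseteq\Sel^1(Y)$ of admissible selections, always assumed nonempty. The sharp identification region and its support function are
\[
\Theta^I_{\mathcal S}=\{Q^{-1}\E[\tilde xy]:y\in\mathcal S\},
\qquad
h_{\mathcal S}(r)=\sup_{y\in\mathcal S}\E[s_ry],
\qquad s_r=r'Q^{-1}\tilde x .
\]

\subsection{The Sorting Bound}

For a selection $y$ write $z=y-y_L\in[0,\Delta]$ and $z(A)=\E[z\1_A]$. Let $\mu(A)=\E[\Delta\1_A]$ be the width available on $A$. For an observed event $A$ define
\[
\rho(A)=\sup_{y\in\mathcal S}z(A),\qquad \lambda(A)=\inf_{y\in\mathcal S}z(A).
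\]
By Fubini's theorem,
\begin{equation}\label{eq:layer}
\E[s_rz]=\int_0^\infty z(s_r>a)\,da-\int_{-\infty}^0z(s_r\le a)\,da .
\end{equation}
This gives the \emph{sorting bound}
\begin{equation}\label{eq:sort}
h_{\mathcal S}(r)\le \E[s_ry_L]+\int_0^\infty\rho(s_r>a)\,da-\int_{-\infty}^0\lambda(s_r\le a)\,da .
\end{equation}
With no auxiliary information, $\rho=\mu$, $\lambda=0$, and equality holds. Whenever equality holds for $\mathcal S$, the information therefore lowers the support value by
\begin{equation}\label{eq:delta}
\delta_{\mathcal S}(r)=\int_0^\infty(\mu-\rho)(s_r>a)\,da+\int_{-\infty}^0\lambda(s_r\le a)\,da ,
\end{equation}
and it lowers the breadth in direction $r$ by $\delta_{\mathcal S}(r)+\delta_{\mathcal S}(-r)$. It remains to decide when equality holds and to compute $\rho$ and $\lambda$.

\subsection{Information on Nested Totals and on $\E[(y^*-t)^+]$}

A \emph{hierarchy} $\mathcal H$ is a finite tree of groups, determined by the label, with root $\Omega$. Each group is either a leaf, called a \emph{cell}, or is partitioned by its children. Any finite family of pairwise nested or disjoint groups becomes a hierarchy once the remainders are added.

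\begin{assumption}[Nested totals and ceilings]\label{as:nested}
The admissible selections are those satisfying
\begin{align*}
\lo_C\le \E[(y-y_L)\1_C]&\le\hi_C &&\text{for every }C\in\mathcal H,\\
\E[(y-t)^+\1_C]&\le\pi_C(t) &&\text{for every cell $C$ and every }t\in T_C,
\end{align*}
where $\lo_C$, $\hi_C$ and $\pi_C(t)$ are known real numbers and $T_C\subseteq\R$ is arbitrary.
\end{assumption}

An exact group mean gives $\lo_C=\hi_C$, a rounded mean gives a band, and an unrestricted group has the band $[0,\mu(C)]$. The second line caps the amount by which outcomes exceed $t$. When the cell mean is known, it equivalently caps the poverty gap $\E[(t-y)^+\1_C]$. With $T_C=\R$ it says that a known Lorenz curve bounds inequality in the cell.

Define the width lying below $t$, and the excess not already accounted for by $y_L$, by
\[
\mu_t(A)=\E[(y_U\wedge t-y_L)^+\1_A],\qquad
\gamma_C(t)=\pi_C(t)-\E[(y_L-t)^+\1_C].
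\]
For a cell $C$ set
\begin{equation}\label{eq:cell}
\rho^\circ_C(A)=\min\Bigl\{\mu(A\cap C),\ \inf_{t\in T_C}\bigl[\mu_t(A\cap C)+\gamma_C(t)\bigr]\Bigr\},
\qquad \lambda^\circ_C(A)=0 .
\end{equation}
For any other group set $\rho^\circ_C=\sum_B\rho_B$ and $\lambda^\circ_C=\sum_B\lambda_B$, summing over the children $B$ of $C$. In both cases let
\begin{equation}\label{eq:rec}
\begin{aligned}
\rho_C(A)&=\min\{\rho^\circ_C(A),\ \hi_C-\lambda^\circ_C(A^c)\},\\
\lambda_C(A)&=\max\{\lambda^\circ_C(A),\ \lo_C-\rho^\circ_C(A^c)\}.
\end{aligned}
\end{equation}

\begin{theorem}[Sharp bounds under simultaneous restrictions]\label{thm:nested}
Under Assumption~\ref{as:nested}, $\Theta^I_{\mathcal S}$ is compact and convex, $\rho=\rho_\Omega$, and $\lambda=\lambda_\Omega$. The sorting bound \eqref{eq:sort} holds with equality in every direction, so the contraction is given by \eqref{eq:delta}.
\end{theorem}

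The theorem holds without Assumption~\ref{as:rand}, because replacing $y$ by $\E[y\mid W]$ preserves both admissibility and the coefficient. In a sample, the bound is obtained by sorting the scores and taking cumulative sums.

Suppose the only group is $\Omega$, the mean $\kappa$ is known, and $\alpha=\kappa-\E[y_L]$. With thresholds $T$ the theorem reads
\begin{equation}\label{eq:one}
\begin{aligned}
h_T(r)&=\E[s_ry_L]+\int_\R\bigl\{\rho_T(s_r>a)-\alpha\1\{a<0\}\bigr\}\,da,\\
\rho_T(A)&=\min\Bigl\{\mu(A),\ \alpha,\ \inf_{t\in T}[\mu_t(A)+\gamma(t)]\Bigr\}.
\end{aligned}
\end{equation}
For $T=\varnothing$ the contraction is
\[
\int_0^\infty\{\mu(s_r>a)-\alpha\}^+\,da+\int_{-\infty}^0\{\alpha-\mu(s_r>a)\}^+\,da .
\]
This is the area under the quantile function in Proposition~2.6 of BMR, integrated along the other axis. Their Proposition~2.13 corresponds to exact totals on the children of $\Omega$.

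If $\E[(y^*-t)^+]$ is published exactly, Theorem~\ref{thm:nested} uses only one side of the equality. It then gives a valid outer region, which need not be sharp. We turn next to exact information.

\subsection{Information on the Distribution of $y^*$}

Suppose $y^*$ has a known law $G$, so that $\mathcal S=\{y\in\Sel^1(Y):y\sim G\}$. Every admissible selection has $z(\Omega)=\alpha:=\int t\,dG(t)-\E[y_L]$. Let $\mathcal I$ be the \emph{menu}, a family of compact intervals with $Y\in\mathcal I$. It may be uncountable and may include single points.

\begin{definition}\label{def:bridge}
A number $q$ is a \emph{bridge point} of $\mathcal I$ if there are $q_-<q<q_+$ and $I_-,I_0,I_+\in\mathcal I$ such that
\[
I_-\cap\{q_-,q,q_+\}=\{q_-,q\},\qquad
I_+\cap\{q_-,q,q_+\}=\{q,q_+\},\qquad
I_0\supseteq\{q_-,q,q_+\}.
\]
\end{definition}

Thus $I_-$ and $I_+$ meet without being nested, and $I_0$ extends beyond their overlap on both sides. We call the bridge \emph{thick} if $I_-\cap I_+$ has positive length. Lemma~\ref{lem:thick} shows that a menu has no thick bridge exactly when its bridge points are at most countable.

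\begin{assumption}[No effective bridge]\label{as:bridge}
The menu has no thick bridge, and no bridge point is an atom of $G$.
\end{assumption}

There is no thick bridge if any two intervals are nested or have disjoint interiors. This covers any mixture of fixed brackets, their refinements by unfolding questions, nonresponse and exact reports. It also covers top-codes that vary across respondents. A menu that pools two arbitrary bracket systems has no thick bridge either, since no point is interior to three of its intervals. Two staggered systems together with nonresponse do have one.

To compute $\rho$, fix $t$ and let $S_t=\{y_L\le t<y_U\}$ be the event that the report straddles $t$. For an admissible $y$, the variable $\tau=\PP(y_L\le t<y\mid W)$ satisfies $0\le\tau\le\1_{S_t}$ and
\begin{equation}\label{eq:hall}
\begin{aligned}
\E[\tau]&=\alpha_t:=\PP(y_L\le t)-G((-\infty,t]),\\
\E[\tau\1\{y_L<b\}]&\le\PP(y_L<b)-G((-\infty,b)) &&(b\le t),\\
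\E[(\1_{S_t}-\tau)\1\{y_U>c\}]&\le\PP(y_U>c)-G((c,\infty)) &&(c\ge t).
\end{aligned}
\end{equation}
Each line bounds the total of $\tau$ over one of the groups $S_t$, $S_t\cap\{y_L<b\}$ or $S_t\cap\{y_U>c\}$. If $t$ is not a bridge point, these groups are nested or disjoint (Lemma~\ref{lem:hall}).

Let $R_t(A)$ be the value $\rho_\Omega(A)$ of recursion \eqref{eq:rec} for these groups and bounds, with $\1_{S_t}$ in place of $\Delta$ and no ceilings. When the menu has finitely many nondegenerate intervals, finitely many groups arise, and each receives its tightest bounds. In general, $R_t(A)$ is the infimum of this value over finite sets of cut points $b$ and $c$.

\begin{theorem}[Sharp bounds under a known distribution]\label{thm:dist}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item Under Assumption~\ref{as:bridge}, for each $r$ a single admissible selection $y^r$ maximizes $\PP(s_r>a,\,y>t)$ for all $a$ and $t$. The region is compact and convex, and the sorting bound is sharp with
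\[
\rho(A)=\int_\R R_t(A)\,dt,\qquad \lambda(A)=\alpha-\rho(A^c).
\]
That is,
\begin{equation}\label{eq:dist}
h_{\mathcal S}(r)=\E[s_ry_L]+\int_\R\Bigl\{\int_\R R_t(s_r>a)\,dt-\alpha\1\{a<0\}\Bigr\}\,da .
\end{equation}
\item If $\mathcal I$ has a bridge point $q$, there are data with $Y\in\mathcal I$ and a scalar regressor, and a law $G$ with an atom at $q$, for which \eqref{eq:sort} is strict for the slope. If $\mathcal I$ has a thick bridge, this also happens for some atomless $G$.
\end{enumerate}
\end{theorem}

Hence a menu makes the sorting bound sharp for all data and all $G$ if and only if it has no bridge point. It does so for all data and all atomless $G$ if and only if it has no thick bridge. If the distribution is known within each value of the label, the theorem applies to each value separately and the contributions add.

\begin{remark}[Brackets with nonresponse]\label{rem:nonresp}
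Let each unit report either one of finitely many brackets or the whole range, and let $G$ have no atom at a cut point. Write $N$ for nonresponse. At a cut point $m$, the quantity $n(m)=\PP(N,\,y^*>m)$ is identified by subtracting bracket frequencies from $G$. For $t$ interior to the bracket $[m,m']$, let $B$ be the event that this bracket is reported. The recursion reduces to
\[
R_t(A)=\min\bigl\{\PP(A\cap B)+\PP(A\cap N),\ \ \PP(A\cap B)+n(m),\ \ \alpha_t,\ \ \alpha_t-n(m')+\PP(A\cap N)\bigr\}.
\]
\end{remark}

The theorem also applies to finitely many exact moments, in the form of a published table.

\begin{corollary}[Tables of counts and totals]\label{cor:table}
Let $B_k=[\underline m_k,\overline m_k]$ be finitely many disjoint bins. Suppose that every report is the convex hull of consecutive bins and that the menu has no bridge point. Let the probabilities $p_k=\PP(y^*\in B_k)$ be known and sum to one.
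\begin{enumerate}[label=\textup{(\roman*)}]
\item If the totals $\E[y^*\1\{y^*\in B_k\}]$ are also known, the sharp support function is \eqref{eq:dist} for the law $G^\dagger$ on the bin endpoints that has the same probabilities and totals.
\item If only the $p_k$ are known, it is $\E[s_r^+\overline m(y^r)-s_r^-y^r]$. Here $y^r$ is the selection of Theorem~\ref{thm:dist} for $G=\sum_kp_k\delta_{\underline m_k}$, and $\overline m(\underline m_k)=\overline m_k$.
\end{enumerate}
\end{corollary}

Part (ii) of Theorem~\ref{thm:dist} concerns one formula. The next result indicates why no comparably simple formula should be expected for arbitrary menus.

\begin{proposition}[Arbitrary menus]\label{prop:assign}
For every $n\ge2$ and every matrix $(c_{ij})\in[0,1]^{n\times n}$, there are explicit data with $n^2$ support points and a scalar regressor, and a law $G$, such that the sharp upper bound on the slope is a known increasing affine function of $\max_\sigma\sum_ic_{i\sigma(i)}$. The maximum is over permutations $\sigma$.
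\end{proposition}

\subsection{The Value of Several Aggregates}

Return to arbitrary intervals and to \eqref{eq:one}. Let $\mathcal V_r(T)=h_\varnothing(r)-h_T(r)$ be the contraction that the thresholds add to a known mean.

\begin{corollary}[Thresholds are substitutes]\label{cor:sub}
With the supremum over the empty set equal to zero,
\[
\mathcal V_r(T)=\int_\R\ \sup_{t\in T}\bigl[\min\{\mu(s_r>a),\alpha\}-\mu_t(s_r>a)-\gamma(t)\bigr]^+\,da .
\]
Consequently $\mathcal V_r$ is nondecreasing, and
\[
\mathcal V_r(T\cup T')+\mathcal V_r(T\cap T')\le\mathcal V_r(T)+\mathcal V_r(T').
\]
\end{corollary}

By \citet{NWF1978}, choosing $K$ thresholds greedily from a finite list therefore secures at least a fraction $1-1/e$ of the largest contraction available from $K$ of them.

\begin{remark}[Means can be complements]\label{rem:comp}
Let $v_1,v_2$ be independent fair binary variables, $x=v_1+v_2$, and $Y=[0,1]$. Writing $m_{ij}=\E[y\mid v_1=i,v_2=j]$, the slope is $(m_{11}-m_{00})/2$. Either of the restrictions $\E[y\mid v_1]=1/2$ and $\E[y\mid v_2]=1/2$ leaves its range at $[-1/2,1/2]$. Together they force $m_{00}=1-m_{01}=m_{11}$, so the slope is zero. The sorting bound remains $1/2$. The nesting of groups in Theorem~\ref{thm:nested} thus cannot be dropped.
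\end{remark}

Finally, consider a custodian who knows the law $G$ of $y^*$ but not the regression that will be run. It publishes the mean and the ceilings $\pi(t)=\E[(y^*-t)^+]$ for $t\in T$. The benchmark is $h_\R$, obtained by publishing every ceiling. Let $\osc(s_r)$ denote the essential supremum of $s_r$ minus its essential infimum.

\begin{proposition}[Minimax choice of thresholds]\label{prop:design}
Suppose $Y\subseteq[0,D]$, and let $K\ge0$ be an integer.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $G$ there is a set $T$ of at most $K$ thresholds, depending only on $G$, such that for all compatible intervals, all bounded regressors and all $r$,
\[
0\le h_T(r)-h_\R(r)\le\frac{D}{4(K+1)^2}\,\osc(s_r).
\]
\item There is a law $G$ such that every set of at most $K$ thresholds loses at least this amount for the slope on some binary regressor, with $Y=[0,D]$.
\item Let $G$ be uniform and $Y=[0,D]$. Suppose the mean and any $K$ finite moments $\E[f_k(y^*)]$ are known exactly. For some binary regressor, the sharp upper bound on the slope exceeds $h_\R(r)$ by at least $D\osc(s_r)/\{16(K+3)^2\}$.
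\end{enumerate}
\end{proposition}

The thresholds in (i) are placed so that the length of each gap times its probability is at most $D/(K+1)^2$. By (iii), no other moments of the outcome improve on the order of the resulting guarantee.

\section{Numerical Illustration}\label{sec:num}

The following example can be checked by hand. Let $y^*$ be uniform on $[0,2]$ and let $x$ be an independent fair binary variable. Independently of both, half of the population reports its bracket, $[0,1]$ or $[1,2]$, and half reports $[0,2]$. The only bridge point is $1$, so Assumption~\ref{as:bridge} holds.

With $A=\{x=1\}$ we have $\mu(A)=\alpha=3/4$, and the score for the slope is $\pm2$. Once the mean is known, the upper bound on the slope is $4\rho(A)-3/2$. The lower bound is its negative, by symmetry.

The mean alone gives $\rho(A)=3/4$ and has no identifying value for the slope. For the ceilings,
\[
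\mu_t(A)+\gamma(t)=\tfrac38t+\tfrac14(2-t)^2-\tfrac14(1-t)^+,\qquad 0\le t\le2 .
\]
This equals $5/8$ at $t=1$ and has minimum $39/64$, attained at $t=3/4$ and $t=5/4$. When the distribution is known, Remark~\ref{rem:nonresp} gives
\[
R_t(A)=\min\{\tfrac38,\tfrac34-\tfrac t2\}\ \text{ on }(0,1),\qquad
R_t(A)=\min\{\tfrac38,1-\tfrac t2\}\ \text{ on }(1,2),
\]
so $\rho(A)=19/32$.

\begin{table}[htbp]
\centering
\caption{Sharp upper bound on the slope.}\label{tab}
\begin{tabular}{lcc}
\toprule
Auxiliary information & Bound & Share of original width\\
\midrule
None & $3/2$ & $100\%$\\
Mean & $3/2$ & $100\%$\\
Mean and ceiling at $t=1$ & $1$ & $66.7\%$\\
Mean and all ceilings & $15/16$ & $62.5\%$\\
Distribution & $7/8$ & $58.3\%$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} collects the bounds. One ceiling delivers four fifths of the contraction available from the whole distribution. Using the distribution and discarding the intervals gives the rearrangement bound $1$. Intersecting the interval-only and distribution-only regions is therefore not sharp.

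\section{Conclusion}\label{sec:conc}

The knapsack formula for a known mean is one case of a sorting formula. That formula is sharp for nested totals and threshold ceilings with any intervals. For a known distribution it is sharp for all data exactly when the reporting scheme has no bridge. It also shows how threshold releases interact and how many of them a custodian needs.

Some cases remain outside these results. Schemes that draw cut points independently for each respondent, such as the one in the illustration of BMR, generally have thick bridges. Theorem~\ref{thm:nested} applies to them, but Theorem~\ref{thm:dist}(i) does not. We give no closed form for cross-classified means or for an arbitrary single moment such as $\E[y^{*2}]$. All results concern population objects, and we do not study inference.

\appendix

\section{Background Results}\label{app:back}

\begin{theorem}[\citealp{Artstein1983}; see \citealp{Molchanov2005}]\label{thm:art}
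Let $Z$ be a nonempty random closed subset of a locally compact, second countable Hausdorff space, and let $\nu$ be a probability measure on that space. If $\PP(Z\subseteq O)\le\nu(O)$ for every open $O$, then there is a joint law of $(Z,y)$ with $y\sim\nu$ and $y\in Z$ almost surely.
\end{theorem}

If the space is an interval of $\R$ and $Z$ is connected, it suffices to check relatively open intervals $O$. Indeed, $Z$ lies in an open set only if it lies in one of its countably many components.

\begin{theorem}[\citealp{Dilworth1950}]\label{thm:dil}
A partially ordered set, finite or infinite, with no three pairwise incomparable elements is a union of two chains.
\end{theorem}

\begin{theorem}[Poincar\'e; Birkhoff]\label{thm:erg}
A stationary sequence with countably many states returns to its initial state infinitely often, almost surely. The averages of a bounded stationary real sequence converge almost surely to a variable with the same mean as its terms.
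\end{theorem}

\section{Proofs for Section~\ref{sec:results}}\label{app:proofs}

Compactness and convexity have the same proof in both theorems. The admissible joint laws of $(W,y)$ form a convex set. This set is tight, because $W$ has a fixed law and $y\in Y$. The integrands $\tilde xy$, $y\1_C$ and $(y-t)^+\1_C$ are continuous when the label has the discrete topology. On the closed set $\{y\in Y\}$ they are dominated by integrable functions of $W$. The set of laws is therefore weakly compact, and the coefficient is a continuous affine function on it.

\subsection{Proof of Theorem~\ref{thm:nested}}

For $t\in[-\infty,\infty]$ put $z_t=(y_U\wedge t-y_L)^+$, so that $\mu_t(A)=z_t(A)$. For real $t$ and any selection,
\[
(y-t)^+-(y_L-t)^+=(z-z_t)^+ .
\]
The ceiling at $t$ in cell $C$ thus reads $\E[(z-z_t)^+\1_C]\le\gamma_C(t)$, and $\gamma_C(t)\ge0$ because $\mathcal S$ is nonempty. Since $z\le z_t+(z-z_t)^+$, every admissible $z$ satisfies $0\le z(A\cap C)\le\rho^\circ_C(A)$ in each cell. Using $z(A\cap C)=z(C)-z(A^c\cap C)$, induction up the tree gives
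\begin{equation}\label{eq:valid}
\lambda^\circ_C(A)\le\lambda_C(A)\le z(A\cap C)\le\rho_C(A)\le\rho^\circ_C(A)
\end{equation}
for every group $C$, event $A$ and admissible $z$.

Fix any observed real variable $s$. Breaking ties with the independent uniform, construct a uniform variable $V$ on $[0,1]$ of which $s$ is a nonincreasing function. With $A_v=\{V\le v\}$, we have $\{s>a\}=A_{\PP(s>a)}$ almost surely. Define
\[
m_C(v)=\rho_C(A_v)+\lambda_C(A_v^c).
\]
We prove the following claim by induction up the tree.

\medskip
\noindent\emph{Claim.} $\rho_C(\varnothing)=\lambda_C(\varnothing)=0$, and $m_C$ is continuous and nondecreasing. For each $w\in[0,1]$ there is $z\in[0,\Delta\1_C]$ that satisfies the restrictions on $C$ and its descendants and has
\begin{equation}\label{eq:path}
z(A_v)=m_C(v\wedge w)-\lambda_C(A_v^c)\qquad\text{for all }v\in[0,1].
\end{equation}

\medskip
At each group we first prove the circled version of the claim. It uses $\rho_C^\circ$, $\lambda_C^\circ$ and the corresponding $m_C^\circ$, and it omits the band on $C$ itself.

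\medskip
\noindent\textbf{Step 1: a cell.}
Extend $\gamma_C$ to $[-\infty,\infty]$ by setting it to $0$ at $+\infty$ and to $+\infty$ at all other points outside $T_C$. Let $\tilde\gamma\ge0$ be its lower semicontinuous envelope. Because $t\mapsto\mu_t(A)$ is continuous,
\[
m^\circ_C(v)=\rho^\circ_C(A_v)=\min_{t\in[-\infty,\infty]}\{\mu_t(A_v\cap C)+\tilde\gamma(t)\},
\qquad m_C^\circ(0)=0 .
\]
Let $t(v)$ be the largest minimizer. For $t<t'$, the difference $\mu_{t'}(A_v\cap C)-\mu_t(A_v\cap C)$ is nondecreasing in $v$. Hence a threshold that is larger than $t(v)$, and so strictly worse at $v$, remains strictly worse at every $v'>v$. Thus $t(v)$ is nonincreasing.

For $v<v'$, evaluating each minimum at the other minimizer gives
\[
\mu_{t(v')}\bigl((A_{v'}\setminus A_v)\cap C\bigr)
\le m^\circ_C(v')-m^\circ_C(v)
\le\mu_{t(v)}\bigl((A_{v'}\setminus A_v)\cap C\bigr).
\]
Set $\hat z=z_{t(V)}\1_C$. Sum these inequalities over partitions of $[0,v]$ whose mesh tends to zero. The monotone function $t(\cdot)$ is almost surely continuous at $V$, and $0\le z_t\le\Delta$. Dominated convergence yields $m^\circ_C(v)=\hat z(A_v)$. In particular, $m^\circ_C$ is continuous and nondecreasing.

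To check a ceiling, fix $t\in T_C$. The event $\{t(V)>t\}$ equals $A_u$ almost surely for some $u$. On $C$ we have $\hat z\ge z_t$ on this event and $\hat z\le z_t$ off it. Therefore
\[
\E[(\hat z-z_t)^+\1_C]=\rho^\circ_C(A_u)-\mu_t(A_u\cap C)\le\gamma_C(t).
\]
The smaller allocation $z=\hat z\1_{A_w}$ also satisfies the ceilings, and it satisfies the circled version of \eqref{eq:path}.

\medskip
\noindent\textbf{Step 2: adding children.}
If $C$ is not a cell, take the allocation for each child at the same $w$ and add them. Both sides of \eqref{eq:path} add, which proves the circled claim for $C$.

\medskip
\noindent\textbf{Step 3: imposing the band.}
Drop the subscript $C$. By \eqref{eq:rec},
\[
\rho(A_v)=\rho^\circ(A_v)-(m^\circ(v)-\hi)^+,\qquad
\lambda(A_v^c)=\lambda^\circ(A_v^c)+(\lo-m^\circ(v))^+ .
\]
So $m(v)$ is the projection of $m^\circ(v)$ onto $[\lo,\hi]$, and it is continuous and nondecreasing. Applying \eqref{eq:valid} to an admissible selection gives $m^\circ(0)=\lambda^\circ(\Omega)\le\hi$ and $m^\circ(1)=\rho^\circ(\Omega)\ge\lo$. It follows that $\rho(\varnothing)=\lambda(\varnothing)=0$ and that $M:=m(w)$ lies in $[m^\circ(0),m^\circ(1)]$.

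Choose $w'$ with $m^\circ(w')=M$, and take the circled allocation $z$ for $w'$. Its total is $M\in[\lo,\hi]$, so it satisfies the band. Since $\lo\le M\le\hi$,
\[
m(v)\wedge M=m^\circ(v)\wedge M+(\lo-m^\circ(v))^+ .
\]
Consequently
\[
z(A_v)=m^\circ(v)\wedge M-\lambda^\circ(A_v^c)=m(v)\wedge M-\lambda(A_v^c),
\]
which is \eqref{eq:path}. This proves the claim.

\medskip
At the root take $w=\PP(s>0)$. Equation \eqref{eq:path} gives $z(A_v)=\rho_\Omega(A_v)$ for $v\le w$. It also gives $z(\Omega)=m_\Omega(w)$, and hence $z(A_v^c)=\lambda_\Omega(A_v^c)$ for $v\ge w$. Thus one admissible $z$ has
\[
z(s>a)=\rho_\Omega(s>a)\quad(a\ge0),\qquad
z(s\le a)=\lambda_\Omega(s\le a)\quad(a<0).
\]
Taking $s=\pm\1_A$ and using \eqref{eq:valid} shows that $\rho=\rho_\Omega$ and $\lambda=\lambda_\Omega$. Taking $s=s_r$ and using \eqref{eq:layer} gives equality in \eqref{eq:sort}. \qed

\subsection{Proof of Theorem~\ref{thm:dist}}

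\begin{lemma}\label{lem:thick}
A menu has a thick bridge if and only if it has uncountably many bridge points.
\end{lemma}

\begin{proof}
Every point of $I_-\cap I_+$ is a bridge point, which proves one direction. Conversely, suppose there are uncountably many bridge points and no thick bridge. For each bridge point $q$ fix a triple $I_-(q),I_0(q),I_+(q)$. Then $I_-(q)$ ends at $q$ and $I_+(q)$ begins at $q$. For some $\epsilon(q)>0$, both have length at least $\epsilon(q)$ and $I_0(q)\supseteq[q-\epsilon(q),q+\epsilon(q)]$.

By uncountability there are bridge points $q<q'$ with $q'-q<\min\{\epsilon(q),\epsilon(q')\}$. The intervals $I_-(q')$ and $I_+(q)$ overlap in $[q,q']$. The first extends below $q$, the second extends above $q'$, and $I_0(q)$ extends beyond both ends. This is a thick bridge, a contradiction.
\end{proof}

The next lemma is the combinatorial core. Consider finitely many units $i$ with intervals $I_i\in\mathcal I$, and a fixed multiset of as many values, none of which is a bridge point. An \emph{assignment} distributes these values so that $y_i\in I_i$. Units $i$ and $j$ are \emph{exchangeable} in $y$ if $y_i,y_j\in I_i\cap I_j$.

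\begin{lemma}[Exchange]\label{lem:swap}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $y$ and $y'$ are assignments and $y_i'>y_i$, then $i$ is exchangeable in $y$ with some $j$ that has $y_j>y_i$.
\item Give the units scores $\sigma_i$. Suppose $y$ has no exchangeable pair with $\sigma_i>\sigma_j$ and $y_i<y_j$. Then $y$ maximizes $\sum_i\phi(\sigma_i)\psi(y_i)$ over assignments, for all nondecreasing $\phi$ and $\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $t=y_i$, $u=\max I_i$ and $H=(t,u]$. If the statement fails, no unit $j$ with $y_j\in H$ has $t\in I_j$.

Passing from $y$ to $y'$, unit $i$ enters $H$, so some unit $k$ leaves it: $y_k\in H$ and $y'_k\notin H$. Since $t\notin I_k$, the interval $I_k$ lies above $t$, and therefore $y_k'>u$. Unit $i$ also enters $(t,\infty)$, so some unit $j$ has $y_j'\le t<y_j$. Then $t\in I_j$, and therefore $y_j>u$.

Take $q_-=t$, $q=y_k$ and $q_+=\min\{y_k',y_j\}$. The intervals $I_i$, $I_j$ and $I_k$ serve as $I_-$, $I_0$ and $I_+$ in Definition~\ref{def:bridge}. So $y_k$ is a bridge point, a contradiction.

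(b) Number the units by decreasing score, breaking ties by decreasing $y_i$. Call an exchangeable pair $i<j$ an inversion if $i$ has the smaller value. Then $y$ has no inversion.

Start from any assignment and exchange inverted pairs. Each exchange raises the assignment lexicographically and does not lower the objective. The process therefore ends at an assignment $y''$ with no inversion. If $y''\ne y$, let $i$ be the first index at which they differ. The units numbered $i$ and higher hold the same multiset in both assignments. Part (a), applied to these units, gives an inversion in whichever assignment has the smaller value at $i$. Hence $y''=y$.
\end{proof}

\begin{lemma}[An extremal selection]\label{lem:ext}
Under Assumption~\ref{as:bridge}, for every observed real variable $s$, one admissible selection maximizes $\PP(s>a,\,y>t)$ for all $a$ and $t$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:thick}, the set $\mathcal B$ of bridge points is countable, so $G(\mathcal B)=0$. All selections agree on $\{\Delta=0\}$. If this event has probability one, there is nothing to prove. Otherwise, all admissible selections have the same conditional law given $\Delta>0$, and this law is absolutely continuous with respect to $G$. By conditioning, we may assume that $\Delta>0$ everywhere.

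\medskip
\noindent\textbf{Step 1: countably many types, construction.}
Suppose $(s,Y)$ takes countably many values $(\sigma_j,I_j)$ with probabilities $p_j>0$. An admissible joint law of type and outcome is a family of measures $\nu_j$ on $I_j$ with masses $p_j$ and sum $G$. These laws form a nonempty weakly compact set. Choose one that maximizes
\[
\sum_j\arctan(\sigma_j)\int\arctan(y)\,d\nu_j(y).
\]
If $\sigma_j>\sigma_k$ and $c$ is rational, then at least one of
\[
\nu_j\bigl(I_j\cap I_k\cap(-\infty,c)\bigr),\qquad
\nu_k\bigl(I_j\cap I_k\cap(c,\infty)\bigr)
\]
is zero. Otherwise, exchanging submeasures of equal positive mass between the two types would raise the objective. Delete these countably many null sets, and $\mathcal B$, from the intervals of the types concerned. This leaves sets $\Gamma_j\subseteq I_j$ of full $\nu_j$-measure. Any finite list of units, each holding a value in the set $\Gamma_j$ of its type, satisfies the hypothesis of Lemma~\ref{lem:swap}(b).

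\medskip
\noindent\textbf{Step 2: countably many types, optimality.}
Let $\nu'$ be another admissible law, and let $\phi,\psi$ be bounded and nondecreasing. Draw a type $J_0$ from $(p_j)$. Given $J_n$, draw $\xi_n$ from $\nu_{J_n}/p_{J_n}$. Given $\xi_n$, set $J_{n+1}=j$ with probability $(d\nu'_j/dG)(\xi_n)$. The sequence is stationary, $(J_n,\xi_n)$ has law $\nu$, and $(J_{n+1},\xi_n)$ has law $\nu'$.

Almost surely $J_n=J_0$ for infinitely many $n$. For such an $n$, consider units $0,\dots,n-1$ of types $J_0,\dots,J_{n-1}$ holding the values $\xi_0,\dots,\xi_{n-1}$. Passing each value to the next unit, cyclically, gives another assignment. By Step 1 and Lemma~\ref{lem:swap}(b),
\[
\sum_{l<n}\{\phi(\sigma_{J_{l+1}})-\phi(\sigma_{J_l})\}\psi(\xi_l)\le0 .
\]
By Theorem~\ref{thm:erg} the averages of the summands converge almost surely. Their limit is nonpositive, and so is its mean. Thus $\E[\phi(s)\psi(y)]$ is at least as large under $\nu$ as under $\nu'$.

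\medskip
\noindent\textbf{Step 3: a countable submenu.}
Fix $q\notin\mathcal B$. No three members of $\mathcal I$ containing $q$ are pairwise non-nested. If they were, their endpoints could be labelled so that
\[
l_1<l_2<l_3\le q\le u_1<u_2<u_3,
\]
and $q_-=l_2$, $q_+=u_2$ would make $q$ a bridge point. By Theorem~\ref{thm:dil}, the members containing $q$ form two chains under inclusion. Letting $q$ range over a countable dense set disjoint from $\mathcal B$, we cover the nondegenerate members of $\mathcal I$ by countably many chains.

Within a chain, inclusion is the order of lengths. Any set of reals has a countable subset that approximates each of its points from above, allowing equality: take a countable dense subset together with the points isolated from the right. Hence there is a countable $\mathcal I_0\subseteq\mathcal I$ with the following property. For each $n$, every nondegenerate $I\in\mathcal I$ is contained in a member of $\mathcal I_0$ that is at most $1/n$ longer.

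\medskip
\noindent\textbf{Step 4: the limit.}
Let $Y^n$ be the first such member for $Y$ in a fixed enumeration of $\mathcal I_0$, and let $s^n=\lfloor ns\rfloor/n$. Steps 1 and 2 apply to $(s^n,Y^n)$. They give $y^n\in Y^n$ with law $G$ such that
\[
\E[\phi(s^n)\psi(y^n)]\ge\E[\phi(s^n)\psi(y)]
\]
for all bounded nondecreasing $\phi,\psi$ and every admissible $y$, because $Y\subseteq Y^n$.

The laws of $(W,s,y^n)$ are tight. Let $(W,s,y^\circ)$ be a subsequential weak limit. Then $y^\circ\sim G$, and $y^\circ\in Y$ because $y^n$ is within $1/n$ of $Y$. The inequality passes to the limit when $\phi$ and $\psi$ are also Lipschitz. The indicators of $(a,\infty)$ and $(t,\infty)$ are increasing limits of such functions, which completes the proof.
\end{proof}

\begin{lemma}[One threshold]\label{lem:hall}
If $t$ is not a bridge point, the groups in \eqref{eq:hall} are nested or disjoint, and
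\[
\max_{y\in\mathcal S}\PP(A,\ y_L\le t<y)=R_t(A)
\]
for every observed $A$.
\end{lemma}

\begin{proof}
\emph{Nesting.} The groups $S_t\cap\{y_L<b\}$ form a chain, and so do the groups $S_t\cap\{y_U>c\}$. Suppose one of each kind intersect and neither contains the other. Then the menu has three intervals straddling $t$: an interval $I_0$ with $y_L<b$ and $y_U>c$, an interval $I_-$ with $y_L<b$ and $y_U\le c$, and an interval $I_+$ with $y_L\ge b$ and $y_U>c$. Let $q_-$ be the larger lower endpoint of $I_-$ and $I_0$. Let $q_+$ be the smaller upper endpoint of $I_0$ and $I_+$. These make $t$ a bridge point, a contradiction.

\emph{Necessity of \eqref{eq:hall}.} The three right-hand sides are the probabilities of $\{y_L\le t<y\}$, $\{y_L<b\le y\}$ and $\{y\le c<y_U\}$. The first line follows. The other two follow from
\[
\{y_L<b,\ y>t\}\subseteq\{y_L<b\le y\},\qquad
\{y\le t,\ y_U>c\}\subseteq\{y\le c<y_U\}.
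\]

\emph{Sufficiency of \eqref{eq:hall}.} Let an observed $\tau\in[0,\1_{S_t}]$ satisfy \eqref{eq:hall}. Construct an event $B$ with $\PP(B\mid W)=\1\{y_L>t\}+\tau$. Then $\PP(B)=G((t,\infty))$. The inequalities in \eqref{eq:hall} rearrange to
\begin{equation}\label{eq:sides}
\PP(B,\ y_U\le c)\le G((t,c])\quad(c\ge t),\qquad
\PP(B^c,\ y_L\ge b)\le G([b,t])\quad(b\le t).
\end{equation}

On $B$, consider the nonempty set $Z=Y\cap(t,\infty)$, which is closed in $(t,\infty)$. We check that $\PP(B,\,Z\subseteq O)\le G(O)$ for every open interval $O\subseteq(t,\infty)$. If $O$ has lower endpoint $t$, this follows from \eqref{eq:sides} by letting $c$ increase to the upper endpoint. Otherwise $Z\subseteq O$ implies $Y\subseteq O$, and $\PP(Y\subseteq O)\le G(O)$ because $\mathcal S$ is nonempty.

If $\PP(B)>0$, Theorem~\ref{thm:art}, applied conditionally on $B$, gives a selection of $Z$ distributed as $G$ conditioned on $(t,\infty)$. On $B^c$, apply the same argument to $Y\cap(-\infty,t]$ in the space $(-\infty,t]$. The intervals $O$ that contain $t$ are handled by the second part of \eqref{eq:sides}, and for the others inclusion in $O$ again implies $Y\subseteq O$. Combining the two parts gives an admissible $y$ with $\{y>t\}=B$.

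\emph{The value.} The quantity in the lemma is therefore the maximum of $\E[\tau\1_A]$ subject to \eqref{eq:hall}. For a finite set of cut points, Theorem~\ref{thm:nested} with the interval $[0,\1_{S_t}]$ evaluates this maximum by \eqref{eq:rec}. The set $\{0\le\tau\le\1_{S_t}\}$ is weak-$*$ compact in $L^\infty$, each constraint is closed, and the objective is continuous. By the finite intersection property, the maximum under all constraints is the infimum of the maxima under finitely many. This is $R_t(A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}(i)]
Every selection satisfies
\[
z(A)=\int_\R\PP(A,\ y_L\le t<y)\,dt,\qquad
\PP(A,\ y>t)=\PP(A,\ y_L>t)+\PP(A,\ y_L\le t<y).
\]
By Lemmas~\ref{lem:ext} and~\ref{lem:hall}, the extremal selection for a score $s$ attains $R_t(s>a)$ for every $a$ and every $t$ outside a countable set. Taking $s=\1_A$ gives $\rho(A)=\int R_t(A)\,dt$. Since the total is fixed, $\lambda(A)=\alpha-\rho(A^c)$. Taking $s=s_r$ gives one selection with $z(s_r>a)=\rho(s_r>a)$ and $z(s_r\le a)=\lambda(s_r\le a)$ for all $a$. Substitution in \eqref{eq:layer} yields \eqref{eq:dist}.
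\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}(ii)]
Let $I_-,I_0,I_+$ be reported with probability $1/3$ each, with $x=1,0,-1$ respectively. Let $G$ be uniform on $\{q_-,q,q_+\}$. Put
\[
\beta_-=\PP(y=q\mid Y=I_-),\qquad \beta_+=\PP(y=q\mid Y=I_+).
\]
The feasible pairs are exactly those with $\beta_-,\beta_+\ge0$ and $\beta_-+\beta_+\le1$, since the units reporting $I_0$ can absorb the remaining mass. The slope is
\[
\tfrac12\{\E[y\mid x=1]-\E[y\mid x=-1]\}
=-\tfrac12\{(1-\beta_-)(q-q_-)+(1-\beta_+)(q_+-q)\}.
\]
Its maximum is $-\frac12\min\{q-q_-,\,q_+-q\}<0$. The sorting bound optimizes the two conditional means separately, so it sets $\beta_-=\beta_+=1$ and equals $0$.

If the bridge is thick, choose $q$ interior to the overlap. Replace the three atoms by uniform laws on adjacent intervals of length $\epsilon$ that have the same memberships in $I_-$, $I_0$ and $I_+$. Both bounds change by $O(\epsilon)$, so the inequality remains strict for small $\epsilon$.
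\end{proof}

\subsection{Proof of Corollary~\ref{cor:table}}

A report that meets a bin contains it. For (i), take any selection consistent with the table. Move it at random to an endpoint of its bin, preserving its conditional mean given $(W,y)$. The result is a selection with law $G^\dagger$ and the same value of $\E[\tilde xy]$. Conversely, every selection with law $G^\dagger$ is consistent with the table. The two regions therefore coincide.

For (ii), the admissible allocations of units to bins correspond to selections $y$ with law $\sum_kp_k\delta_{\underline m_k}$. Given the bin, it is optimal to take its upper endpoint when $s_r>0$ and its lower endpoint otherwise. The objective becomes
\[
\E[s_r^+\overline m(y)]+\E[(-s_r^-)y].
\]
Each term is the expected product of a nondecreasing function of $s_r$ and a nondecreasing function of $y$. With the marginals fixed, such an expectation is a constant plus the integral of $\PP(s_r>a,\,y>t)-\PP(s_r>a)\PP(y>t)$ against a nonnegative measure. So $y^r$ maximizes both terms. \qed

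\subsection{Proof of Proposition~\ref{prop:assign}}

Let $M=n^2+1$. Take equally likely units $(i,j)$, $1\le i,j\le n$, with
\[
Y_{ij}=[-i,j],\qquad x_{ij}=\frac{c_{ij}}{i+j}+M(i-j).
\]
Let $G$ put mass $(n-1)/n^2$ on each of $-1,\dots,-n$ and mass $1/n^2$ on each of $1,\dots,n$. The regressor is not constant. Since $\E[y]$ and $\E[y^2]$ are fixed, the slope is a known increasing affine function of $\E[xy+My^2]$. Moreover,
\[
x_{ij}y+My^2=c_{ij}\frac{y+i}{i+j}+M(y+i)(y-j)+\Bigl\{Mij-\frac{ic_{ij}}{i+j}\Bigr\},
\]
and the term in braces does not depend on $y$.

After scaling by $n^2$, the admissible laws form a transportation polytope with integer margins. Some optimum therefore assigns one value to each unit. Summed over units, the first term lies in $[0,n^2]$. The second term is zero at an endpoint of $Y_{ij}$ and at most $-M$ at an interior integer. Hence any feasible assignment using only endpoints beats every assignment that does not.

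In an assignment using only endpoints, exactly one unit in each row and one in each column takes its upper endpoint. These assignments correspond to the permutations $\sigma$, and the first term then sums to $\sum_ic_{i\sigma(i)}$. \qed

\subsection{Proof of Corollary~\ref{cor:sub}}

Subtract the two instances of \eqref{eq:one} to obtain the formula. For any nonnegative function $g$, the supremum of $g$ over $T\cup T'$ is the larger of its suprema over $T$ and $T'$. Its supremum over $T\cap T'$ is at most the smaller. Integrating over $a$ gives the inequality. Monotonicity is immediate. \qed

\subsection{Proof of Proposition~\ref{prop:design}}

Write
\[
F_A(t)=\mu_t(A)+\gamma(t)=\pi(t)+\E[(y_U\wedge t)\1_A]+\E[(y_L\wedge t)\1_{A^c}]-\E[y_L].
\]
Then $F_A-\pi$ is concave. Also $F_A=\alpha$ on $(-\infty,0]$ and $F_A=\mu(A)$ on $[D,\infty)$. So $\rho_T(A)$ is the infimum of $F_A$ over $T\cup\{0,D\}$.

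(i) Let $\epsilon=D/(K+1)^2$ and $t_0=0$, and define
\[
t_{k+1}=\sup\{t\in[t_k,D]:(t-t_k)\,G((t_k,t))\le\epsilon\}.
\]
By left continuity, $(t_{k+1}-t_k)G((t_k,t_{k+1}))\le\epsilon$. If $t_{k+1}<D$, then $(t_{k+1}-t_k)G((t_k,t_{k+1}])\ge\epsilon$. Were $t_{K+1}<D$, the Cauchy--Schwarz inequality would give
\[
\sqrt D=(K+1)\sqrt\epsilon\le\sum_{k=0}^K\bigl\{(t_{k+1}-t_k)\,G((t_k,t_{k+1}])\bigr\}^{1/2}\le\sqrt{t_{K+1}}<\sqrt D .
\]
So $t_{K+1}=D$. Take $T=\{t_1,\dots,t_K\}$.

On $[t_k,t_{k+1}]$, the chord of $t\mapsto(y-t)^+$ exceeds that function by at most $(t_{k+1}-t_k)/4$ if $y\in(t_k,t_{k+1})$, and coincides with it otherwise. Hence the chord of $\pi$ exceeds $\pi$ by at most $\epsilon/4$. The chord of the concave function $F_A-\pi$ lies below that function. It follows that
\[
\min\{F_A(t_k),F_A(t_{k+1})\}\le F_A(t)+\epsilon/4\qquad\text{for }t\in[t_k,t_{k+1}].
\]
Therefore $0\le\rho_T(A)-\rho_\R(A)\le\epsilon/4$. The difference vanishes when $\PP(A)\in\{0,1\}$. Integrating over $a$ in \eqref{eq:one} proves (i).

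For the remaining parts let $Y=[0,D]$ and $x=\1_A$ with $\PP(A)=p\in(0,1)$. Then $F_A(t)=pt+\pi(t)$ on $[0,D]$. Given the mean, the slope equals $\osc(s_r)\E[y\1_A]$ plus a constant.

(ii) Split $[0,D]$ into $n=K+1$ equal intervals, and let $G$ be uniform on their midpoints. Any set $T$ of at most $K$ points misses the interior of some interval, say the $k$th. Take $p=(n-k+\frac12)/n$. The convex function $F_A$ has slope $-1/(2n)$ on the left half of that interval and slope $1/(2n)$ on its right half. Outside the interior, it therefore exceeds its minimum by at least $D/(4n^2)$. Hence $\rho_T(A)-\rho_\R(A)\ge D/(4n^2)$.

(iii) Split $[0,D]$ into $n=K+3$ equal intervals. By counting dimensions, there is a function $e$, constant on each interval, with $\max|e|=1$ and orthogonal under $G$ to $1,t,f_1,\dots,f_K$. Both probability laws $(1\pm e)\,dG$ match the published moments. Their excess functions are $\pi\pm\zeta$, where $\zeta''=e/D$ almost everywhere on $[0,D]$.

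On an interval where $|e|=1$, the second difference of $\zeta$ over the endpoints and the midpoint has absolute value $D/(4n^2)$. So $|\zeta(t)|\ge\eta:=D/(16n^2)$ at some $t\in[0,D]$. Let $G_1$ be the perturbed law whose excess function satisfies $\pi_1(t)\ge\pi(t)+\eta$, and put $p=G_1((t,\infty))$. If $p=0$, then $\pi_1(t)=0$. If $p=1$, then $\pi_1(t)=\kappa-t\le\pi(t)$. Both are impossible, so $p\in(0,1)$.

Choose a selection with law $G_1$ that exceeds $t$ exactly on $A$. It matches the published moments, and
\[
\E[y\1_A]=pt+\pi_1(t)\ge F_A(t)+\eta\ge\rho_\R(A)+\eta .
\]
Multiplying by $\osc(s_r)$ proves (iii). \qed

\end{document}
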